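\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lev}{\mathsf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sgn}{sign}

\title{Sharp Sample Complexity of Joint Learning\\ in the Gaussian Single Index Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the simultaneous training of the direction and the link function in a Gaussian single-index model with information exponent $s$. Pillaud-Vivien and Schertzer proved that the population gradient flow converges after a time of order $d^{s-1}$, and left the sample complexity open. For $s\ge2$ we extend their theorem to online stochastic gradient descent (SGD) on a truncated Hermite expansion, remove its smoothness assumption, and find the exact constant in the escape time. Up to logarithmic factors, the conclusion holds if and only if the step size is below $d^{-s/2}$, and the best step size needs $d^{3s/2-1}$ samples. The obstruction is the sampling noise stored in the link. We then show that this noise becomes useful when the step of the direction is divided by the size of the link. The normalized algorithm converges from every initialization with $\widetilde O(d^{\max(1,s-1)})$ samples, and its estimation error after $n$ samples is $\widetilde O(d/n)$. For $s\geq 2$ no choice of step sizes improves this exponent, even when the link is known.
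\end{abstract}

\section{Introduction}

Many methods for high-dimensional regression fit a representation of the input and a predictor on top of it at the same time. The simplest problem that requires both is the Gaussian single-index model, whose regression function is
\[
x\mapsto\varphi^\star(\ip{w^\star}{x}),
\]
with an unknown unit vector $w^\star\in\R^d$ and an unknown link $\varphi^\star$~\cite{DH}. Its difficulty for gradient methods is measured by the \emph{information exponent} $s$, the lowest positive degree in the Hermite expansion of $\varphi^\star$. In the \emph{planted model}, where the link is given, online SGD needs $\widetilde\Theta(d^{\max(1,s-1)})$ samples from a positively correlated start~\cite{BGJ21}. Here and below a tilde hides logarithmic factors.

The closest work to ours is that of Pillaud-Vivien and Schertzer~\cite{PS}, who let the direction and the link follow one population gradient flow. Their main theorem states that, for a smooth link and either sign of the initial correlation, the flow converges exponentially fast after a plateau of length $\Theta(d^{s-1})$. They ask how many samples a discrete algorithm needs, and they expect gradient noise to matter at early times. The same time scale appears when the link is refitted instantaneously~\cite{BBP}, where an informal argument suggests $d^s$ samples. A bound $\widetilde O(d^s)$ is proved for $s\ge3$ in~\cite{BBSS}, for a full-batch flow whose link is frozen during a first phase. Li and Lin~\cite{LL} study a joint flow with noisy observations in the Gaussian sequence model. None of these works treats simultaneous stochastic updates of both components.

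We prove three things. First, for $s\ge2$, we sharpen the theorem of~\cite{PS} for the flow itself: square integrability of the link suffices, and the plateau has an explicit asymptotic length (Proposition~\ref{prop:flow}). Second, our main theorem determines when this description holds for the SGD that discretizes the flow. It holds, with the same constant, for step sizes below $d^{-s/2}$. Above that threshold nothing is learned in polynomial time. The sample complexity is $\widetilde\Theta(d^{3s/2-1})$, which exceeds $d^s$ once $s\ge3$ (Theorem~\ref{thm:main}). Third, normalizing one step size lowers the sample complexity to that of the planted model, from every initialization (Theorem~\ref{thm:norm}). This exponent is optimal over all step sizes (Proposition~\ref{prop:lower}).

These results concern the ordinary gradient of the squared loss. Fewer samples can suffice if one changes the update, by smoothing the loss~\cite{DNGL}, using each sample in two successive steps~\cite{LOSW,ADKPS,TME}, or transforming the labels and perturbing the weights~\cite{CWLYW}. Our lower bounds do not apply to those methods. Lower bounds for SGD in more general multi-index models are developed in~\cite{BS}.

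\section{Problem Setup}

We observe independent copies $(X_t,Y_t)_{t\ge0}$ of
\[
Y=\varphi^\star(\ip{w^\star}{X})+\varepsilon,\qquad X\sim\mathcal N(0,I_d),\qquad w^\star\in\cS_{d-1},
\]
where $d\ge3$, $\cS_{d-1}$ is the unit sphere, and $\varepsilon$ is centered and independent of $X$. The link and the law of $\varepsilon$ do not depend on $d$.

\paragraph{Function space.} Let $(h_k)_{k\ge0}$ be the orthonormal Hermite basis of $L^2_\gamma$, where $\gamma=\mathcal N(0,1)$, and let $\|\cdot\|$ be the norm of this space. The link $\varphi^\star=\sum_ka^\star_kh_k$ is not constant, and $s=\min\{k\ge1:a_k^\star\ne0\}$. For the results on SGD we assume that, for some $\nu>0$,
\[
\E[|Y|^p]^{1/p}\le Cp^\nu\quad\text{for all }p\ge1 .
\]
This covers every link of polynomial growth, continuous or not, with sub-Gaussian or zero noise.

\paragraph{Model class.} As in the implementation proposed in~\cite[Section 5]{PS}, SGD fits predictors $f(\ip w\cdot)$ with $f=\sum_{k=0}^Ka_kh_k$ in the space $\cP_K$ of polynomials of degree at most $K$. The integer $K\ge s$ is arbitrary and fixed. The loss is $\mathcal L(f,w)=\frac12\E[(f(\ip wX)-Y)^2]$.

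\paragraph{Structure of the loss.} Put
\[
m=\ip w{w^\star},\qquad a=(a_1,\dots,a_K),\qquad \mu=\mu(m)=(a_k^\star m^k)_{1\le k\le K}.
\]
The vector $a$ omits the constant term of $f$. We define the energy and its gap to the maximum by
\[
\cE=\ip a\mu-\tfrac12|a|^2=\tfrac12|\mu|^2-\tfrac12|a-\mu|^2,\qquad \cE^\star=\tfrac12|\mu(1)|^2,\qquad \cG=\cE^\star-\cE .
\]
Note that $\cG\asymp|a-\mu|^2+1-m^2$. The standard identity $\E[Yh_k(\ip wX)]=a_k^\star m^k$~\cite{DH} gives
\begin{equation}\label{eq:risk}
2\mathcal L(f,w)-\operatorname{Var}(\varepsilon)=(a_0-a_0^\star)^2+2\cG+\sum_{k>K}(a_k^\star)^2 .
\end{equation}

\paragraph{Learning objective.} The pairs $(f,w)$ and $(f(-\,\cdot),-w)$ define the same predictor, so we measure the error by
\[
\Err=1-|m|+\sum_{k=0}^K\big(a_k-\sgn(m)^ka_k^\star\big)^2 .
\]
By~\eqref{eq:risk}, the excess risk is at most $C\Err$ plus the truncation error, which is arbitrarily small for large $K$. Our question is the following.
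\begin{center}
\emph{Which step sizes let joint SGD make $\Err$ small, and how many samples does it take?}
\end{center}
Throughout, $c$ and $C$ are positive constants that may depend on the link, the noise, $K$ and the initial link $f_0$, but not on the dimension, the step sizes or the number of samples.

\section{Stochastic Gradient Dynamics}

\paragraph{SGD on $\cP_K\times\cS_{d-1}$.} Let $Z_t=\ip{w_t}{X_t}$ and $R_t=Y_t-f_t(Z_t)$. With step sizes $\beta_t$ for the link and $\eta_t$ for the direction, joint SGD is
\begin{align}
a_{k,t+1}&=a_{k,t}+\beta_tR_th_k(Z_t),\qquad 0\le k\le K,\label{eq:sgda}\\
w_{t+1}&=\frac{w_t+\eta_tg_t}{|w_t+\eta_tg_t|},\qquad g_t=R_tf_t'(Z_t)(X_t-Z_tw_t).\label{eq:sgdw}
\end{align}
For $\beta_t=\eta_t=\eta$ this is the one-sample discretization, with time step $\eta$, of the flow of~\cite{PS}. In the coordinates $(a_k,m)$ that flow reads
\begin{equation}\label{eq:flow}
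\dot a_{k,t}=a_k^\star m_t^k-a_{k,t},\qquad \dot m_t=(1-m_t^2)\sum_{k\ge1}ka_{k,t}a_k^\star m_t^{k-1}.
\end{equation}
Both dynamics commute with the symmetry $(f,w)\mapsto(f(-\,\cdot),-w)$.

\paragraph{Dynamics of the coefficients and the correlation.} We write $\Delta z=z_{t+1}-z_t$, often drop the index $t$, and denote by $\E_t,\mathbb P_t$ conditioning on the past before sample $t$ is drawn. For $\sigma\ge0$ determined by that past, $U\preceq\sigma$ means that $\E_t[|U|^p]^{1/p}\le Cp^{\nu'}\sigma$ for all $p\ge1$, with $\nu'$ depending only on $K$ and $\nu$. Such bounds can be added and multiplied.

\begin{lemma}\label{lem:step}
Let $G=\ip a{\mu'(m)}$, $\vartheta=\eta_t|a|(1+\|f\|)$ and $x=\min(1,d\vartheta^2)$. Then $\Delta m=U-\Lambda m$ with $\Lambda\in[0,1]$, and the following hold uniformly in $f\in\cP_K$.
\begin{enumerate}[label=(\alph*)]
\item $\E_t\Delta a_k=\beta_t(a_k^\star m^k-a_k)$ and $\Delta a_k\preceq\beta_t(1+\|f\|)$.
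\item $\E_tU=\eta_t(1-m^2)G+O(d\vartheta^3)$, $U\preceq\sqrt{(1-m^2)x/d}$, and $\Lambda\preceq x$.
\item If $|m|\le1/2$, then $\mathbb P_t(|\Delta a_s|\ge c\beta_t)\ge c$ and $\E_t\Lambda\ge cx$. If also $x<1$, then $\E_tU^2\ge c\vartheta^2$.
\end{enumerate}
\end{lemma}

\paragraph{Initialization and time scale.} For $s\ge2$ define
\begin{equation}\label{eq:T}
T_\star=\frac{\exp(-4a_2^\star a_{2,0})}{2s(s-1)(a_s^\star)^2}\;|m_0|^{-(2s-2)} .
\end{equation}
The exponential equals $1$ when $s\ge3$. If $w_0$ is uniform on the sphere, then $\sqrt d\,m_0$ tends in law to a standard Gaussian $\xi$. Hence $T_\star/d^{s-1}$ tends in law to the prefactor in~\eqref{eq:T} times $|\xi|^{-(2s-2)}$.

\paragraph{Comparison with the planted model.} The term $-\Lambda m$ has no counterpart in the flow. It comes from projecting the gradient noise back onto the sphere, and it pulls $w$ toward the equator $m=0$. This effect is well known in the planted model~\cite{BGJ21,BGJ22}, where its strength is of order $d\eta^2$. In joint learning its strength is $d\eta^2|a|^2$, and the size of $a$ is itself set by the noise.

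\section{Convergence Behavior of Joint SGD}

We begin with the flow, which is the reference for the stochastic algorithm.

\paragraph{The gradient flow.} The theorem of~\cite{PS} assumes $\sum_kk^2(a_k^\star)^2<\infty$ and locates the escape time up to constants. The next proposition drops the assumption and gives the constant. It involves no truncation.

\begin{proposition}\label{prop:flow}
Let $s\ge2$ and $\varphi^\star,f_0\in L^2_\gamma$ with $\sum_kk|a_{k,0}a_k^\star|<\infty$. Let $(a,m)$ solve~\eqref{eq:flow} from $m_0\neq0$, with $m$ held fixed if it reaches $\pm1$. Fix $\delta\in(0,1)$ and let $\tau_\delta=\inf\{t:|m_t|\ge\delta\}$. Then $\tau_\delta/T_\star\to1$ as $m_0\to0$. With constants that depend on $\delta$ but not on $m_0$, for all $t\ge\tau_\delta$ and $k\ge0$,
\[
1-|m_t|\le Ce^{-c(t-\tau_\delta)},\qquad |a_{k,t}-\sgn(m_0)^ka_k^\star|\le C\big(|a_{k,0}|+(k+1)|a_k^\star|\big)e^{-c(t-\tau_\delta)} .
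\]
\end{proposition}

The initialization of~\cite{PS} has $|a_{k,0}|\le k^{-2}$, so it satisfies the hypothesis for every $\varphi^\star\in L^2_\gamma$.

\subsection{Main theorem: the step size threshold}

\begin{theorem}\label{thm:main}
Let $s\ge2$, fix $f_0\in\cP_K$ and $B\ge2s$, and draw $w_0$ uniformly on $\cS_{d-1}$. Run~\eqref{eq:sgda}--\eqref{eq:sgdw} with $\beta_t=\eta_t=\eta$, where $\eta>0$ may depend on $d$. There is $q=q(K,\nu)$ such that the following hold with probability tending to $1$ as $d\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Small steps.} If $d^{s-B}\le\eta\le d^{-s/2}(\log d)^{-q}$, there is a time
\[
\tau_c=(1+o(1))\,T_\star/\eta
\]
such that $|m_t|\le1/\log d$ for $t\le\tau_c-(\log d)^q/\eta$. For $\tau_c\le t\le d^B$, the correlation $m_t$ has the sign of $m_0$ and
\[
\Err_t\le Ce^{-c\eta(t-\tau_c)}+d\eta(\log d)^{q/2}.
\]
\item \textbf{Large steps.} If $\eta\ge d^{-s/2}(\log d)^q$, then $|m_t|\le d^{-1/2}(\log d)^q$ for all $t\le d^B$.
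\item \textbf{Any step.} For every $\eta$, $|m_t|\le d^{-1/2}(\log d)^q$ for all $t\le d^{3s/2-1}(\log d)^{-q}$.
\end{enumerate}
\end{theorem}

Each iteration uses one sample. At the largest step allowed in (i), the error tends to zero after $\widetilde O(d^{3s/2-1})$ samples. By (iii), no step size achieves even weak recovery with a smaller exponent. The sample complexity is therefore $\widetilde\Theta(d^{3s/2-1})$.

\subsection{Description of the dynamics and sketch of the proof}

The following outline is informal. Complete proofs are in the appendix.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Phase I: the link decays to its noise level.} Within $\widetilde O(1/\eta)$ steps, $a$ relaxes to $\mu(m)$ plus fluctuations of size $\sqrt\eta$. At the threshold $\eta=d^{-s/2}$ the fluctuations are of size $d^{-s/4}$, far above $|\mu(m)|\approx d^{-s/2}$. The sign of $a_s$ keeps changing, so the positivity principle on which~\cite{PS} rests is not available.
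\item \textbf{Phase II: two drifts compete.} We average out the fluctuations with the corrected variable
\[
y=\log|m|+(1-m^2)\ip a{\mu'(m)}/m .
\]
This is an instance of the perturbed test function method~\cite{KY}. The terms linear in $a$ cancel in the drift of $y$. What remains is the signal $\eta s(a_s^\star)^2m^{2s-2}$ minus a term of order $d\eta^2|a|^2\approx d\eta^3$. At $|m|\approx d^{-1/2}$ the signal wins exactly when $\eta\ll d^{-s/2}$.
\item \textbf{Phase III: contraction.} Once $|m|$ exceeds an inverse power of $\log d$, the energy is positive, and a Polyak--\L{}ojasiewicz inequality gives exponential convergence down to the level $\widetilde O(d\eta)$.
\end{enumerate}

\section{Faster Implementation via Normalized Steps}

On the plateau the link is small, so the direction moves slowly. We compensate by dividing its step size by $|a_t|$, the standard deviation of $f_t$ under $\gamma$. Given $n$ samples, take
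\begin{equation}\label{eq:schedule}
\beta_t=\beta=\frac{(\log n)^q}{n},\qquad \eta_t=\frac{\beta^{t/n}}{|a_t|},\qquad 0\le t<n .
\end{equation}
If $a_t=0$ then $g_t=0$, and we set $\eta_t=0$. The schedule uses neither $d$ nor $s$.

\begin{theorem}\label{thm:norm}
Let $s\ge1$ and $f_0\in\cP_K$, and fix $q$ large enough in terms of $K$ and $\nu$. For all sufficiently large $n$, every $d\ge3$ with
\[
n\ge d^{\max(1,s-1)}(\log n)^{2q},
\]
and every $w_0\in\cS_{d-1}$, joint SGD with step sizes~\eqref{eq:schedule} satisfies $\Err_n\le d(\log n)^{2q}/n$ with probability at least $1-n^{-10}$.
\end{theorem}

The theorem includes the start $f_0=0$, $m_0=0$, from which the flow never leaves the equator. The next result shows that its exponent cannot be improved. It extends the lower bound of~\cite{BGJ21} to links and step sizes chosen adaptively.

\begin{proposition}\label{prop:lower}
Let $s\ge2$ and let $w_0$ be uniform. Run~\eqref{eq:sgdw} with $f_t\in\cP_K$ and $\eta_t\ge0$ chosen as arbitrary functions of the past, of $w^\star$ and of $\varphi^\star$. For some $q=q(K,\nu)$, with probability tending to $1$, we have $|m_t|\le d^{-1/2}(\log d)^q$ for all $t\le d^{s-1}(\log d)^{-q}$.
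\end{proposition}

\paragraph{Why the noise helps.} Near the equator, $a_t/|a_t|$ is a random vector that changes over about $1/\beta$ steps. Over shorter windows, $w$ therefore performs planted SGD with a random link of unit size. In some window the coefficient $a_s$ has the favorable sign. If $1/\beta$ exceeds $d^{s-1}$ by a large power of $\log d$, this window is long enough for $w$ to escape.

\section{Conclusion and Outlook}

The convergence theorem for the joint flow extends to SGD, with the same escape time, up to the step size $d^{-s/2}$ and no further. Sampling noise in the link sets this threshold and makes the direct discretization cost $\widetilde\Theta(d^{3s/2-1})$ samples. After normalization, the same noise searches over links, and joint learning costs as many samples as planted learning, up to logarithms.

We have not optimized the logarithms, whose powers grow with $K$. Two questions remain: the behavior in the critical window $\eta\asymp d^{-s/2}$, and the nonparametric rate attainable when $K$ grows with $n$.

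\clearpage
\appendix
\noindent{\huge\textbf{Appendix}}
\bigskip

The proofs are arranged in three sections.
\begin{itemize}
\item Section~\ref{app:dyn} proves Lemma~\ref{lem:step}, a concentration bound, and a contraction lemma used for both algorithms.
\item Section~\ref{app:main} proves Propositions~\ref{prop:flow} and~\ref{prop:lower} and Theorem~\ref{thm:main}.
\item Section~\ref{app:norm} proves Theorem~\ref{thm:norm}.
\end{itemize}
We write $u=a-\mu$, $\kappa=s(a_s^\star)^2$ and $\theta_t=\eta_t|a_t|$. The integer $n$ is the time horizon and is assumed large. We set $L=\lceil\log n\rceil^{q_0}$, with an integer $q_0=q_0(K,\nu)\ge2$ large enough for Lemma~\ref{lem:conc}.

\section{Stochastic Gradient Dynamics}\label{app:dyn}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $w^\star=mw+\sqrt{1-m^2}\,w'$ with $w'$ a unit vector orthogonal to $w$. Let $Z'=\ip{w'}X$ and $Q=|X|^2-Z^2-Z'^2$. Then $Q\sim\chi^2_{d-2}$ is independent of $(Y,Z,Z')$. Put $V=\eta_tRf'(Z)$ and $N=(1+V^2(Z'^2+Q))^{1/2}$. By~\eqref{eq:sgdw}, $\Delta m=U-\Lambda m$ with
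\[
U=\sqrt{1-m^2}\,VZ'/N,\qquad \Lambda=1-1/N\asymp\min\big(1,V^2(Z'^2+Q)\big).
\]
We can also write $Z=mZ^\star+\sqrt{1-m^2}Z^\perp$ and $Z'=\sqrt{1-m^2}Z^\star-mZ^\perp$, where $Z^\star=\ip{w^\star}X$ and $Z^\perp$ is a standard Gaussian independent of $(Z^\star,Y)$.

The identity $\E[Yh_k(Z)]=a_k^\star m^k$ and the moment assumption give (a). For $|m|<1$ we have $\partial_mZ=Z'/\sqrt{1-m^2}$, so differentiating this identity gives $\E_t[Yf'(Z)Z']=\sqrt{1-m^2}\,G$. Also $\E_t[f(Z)f'(Z)Z']=0$. Since $\|f'\|\asymp|a|$, we have $V\preceq\vartheta$, and hence $\Lambda\preceq x$. The formula for $\E_tU$ follows from $U=\sqrt{1-m^2}\,VZ'(1-\Lambda)$. Finally,
\[
|VZ'|/N\le\min\big(|VZ'|,\ |Z'|/\sqrt{Z'^2+Q}\big).
\]
The second entry is $\preceq d^{-1/2}$, as a coordinate of a uniform unit vector in $\R^{d-1}$. This proves (b).

For (c), we claim that for $|m|\le\frac12$, $f,g\in\cP_K$ and $j\in\{0,1\}$,
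\begin{equation}\label{eq:nondeg}
\E\big[(Y-f(Z))^2g(Z)^2Z'^{2j}\big]\ge c(1+\|f\|)^2\|g\|^2 .
\end{equation}
The function $\E[(\alpha Y-\tilde f(Z))^2g(Z)^2Z'^{2j}]$ is continuous on the compact set where $|m|\le\frac12$, $\alpha\ge0$, $\alpha+\|\tilde f\|=1$ and $\|g\|=1$. If it vanished, then $\alpha Y=\tilde f(Z)$ almost surely. Varying $Z^\perp$ shows that $\tilde f$ is constant. As $Y$ is not constant, $\alpha=0$ and $\tilde f=0$, a contradiction. This proves~\eqref{eq:nondeg}.

By the Paley--Zygmund inequality, each of the events $|\Delta a_s|\ge c\beta_t$, $|V|\ge c\vartheta$ and $|VZ'|\ge c\vartheta$ has conditional probability at least $c$. The second is independent of the event $Q\ge d/10$, whose probability is at least $c$. Thus $\E_t\Lambda\ge cx$. If $x<1$ then $\E_tN^2\le C$, so the third event and Markov's inequality for $N$ give $\E_tU^2\ge c\vartheta^2$.
\end{proof}

\begin{lemma}\label{lem:conc}
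Let $\zeta_t$ be determined by the past and sample $t$, with $\zeta_t\preceq\sigma_t\le n$. Let $\rho\in[0,1)$ be deterministic. With probability at least $1-n^{-20}$, for all $0\le t_1<t_2\le n$ and with $\omega_t=(1-\rho)^{t_2-1-t}$,
\[
\Big|\sum_{t_1\le t<t_2}\omega_t(\zeta_t-\E_t\zeta_t)\Big|\le L\Big(\sum_{t_1\le t<t_2}\omega_t^2\sigma_t^2\Big)^{1/2}+n^{-10}.
\]
\end{lemma}

\begin{proof}
Fix $t_1,t_2$ and a power of two $v\in[n^{-30},2n^3]$. Let $M$ be the sum restricted to those $t$ with $\sum_{t_1\le i\le t}\omega_i^2\sigma_i^2\le v$, a condition determined by the past. Burkholder's inequality~\cite{Bur} bounds the $L^p$ norm of a martingale, for $p\ge2$, by $Cp$ times that of its square function. For $p=30\log n$ it gives
\[
\|M\|_{L^p}\le Cp\sqrt v\,\big\|\max_{t<n}|\zeta_t-\E_t\zeta_t|/\sigma_t\big\|_{L^p}\le Cp^{1+\nu'}n^{1/p}\sqrt v .
\]
Apply $\mathbb P(|M|>e\|M\|_{L^p})\le n^{-30}$, take a union bound, and use the smallest $v\ge\sum\omega_t^2\sigma_t^2$.
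\end{proof}

\paragraph{Conventions.} We apply Lemma~\ref{lem:conc} to a bounded number of sequences, for the trajectory and for its mirror image, and work on the intersection of the resulting events. The arguments below are then pathwise, and the endpoints $t_1,t_2$ need not be stopping times. When a bound $\zeta_t\preceq\sigma_t$ holds only under a condition on the past, we multiply $\zeta_t$ by the indicator of that condition. We take $\rho=0$ unless stated otherwise. We omit the term $n^{-10}$, which is negligible in every use. One-step intervals give $|\zeta_t|\le CL\sigma_t$.

\paragraph{The link.} Suppose $\beta_t=\beta\le L^{-3}$. As long as $\|f_t\|\le A:=\|f_0\|+\|\varphi^\star\|+1$, Lemma~\ref{lem:step}(a) and Lemma~\ref{lem:conc} with $\rho=\beta$ give, for $0\le k\le K$,
\begin{equation}\label{eq:duhamel}
a_{k,t_2}=(1-\beta)^{t_2-t_1}a_{k,t_1}+\beta\sum_{t_1\le t<t_2}(1-\beta)^{t_2-1-t}a_k^\star m_t^k+O(L\sqrt\beta).
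\end{equation}
With $t_1=0$ this implies $\|f_{t_2}\|\le A$. By induction both statements hold up to time $n$, whatever the $\eta_t$. Therefore $\vartheta\asymp\theta_t$. The case $k=0$ also gives
\begin{equation}\label{eq:err}
\Err_t\le C(\cG_t+e^{-\beta t}+L^2\beta).
\end{equation}

\paragraph{The energy.} We have the exact expansion
\begin{equation}\label{eq:energy}
\Delta\cE=-\ip u{\Delta a}-\tfrac12|\Delta a|^2+G\Delta m+\ip a{\Delta\mu-\mu'\Delta m}+\ip{\Delta a}{\Delta\mu}.
\end{equation}
The leading part of its conditional mean is $\cD=\beta|u|^2+\eta_t(1-m^2)G^2$. Since $m\mu_k'=k\mu_k$,
\begin{equation}\label{eq:G}
mG\ge|\mu|^2-K|\mu||u| .
\end{equation}

\begin{lemma}\label{lem:contract}
Let $\beta_t=\beta\le L^{-3}$. Let $\bar\theta\ge\beta$ and $\lev\in(0,\cE^\star]$ be deterministic, with $L^2d\bar\theta^2/\beta=o(\lev^3)$. Suppose that $\cE_{t_0}\ge\lev$ and that $c\beta|a_t|\le\theta_t\le\bar\theta$ for $t_0\le t<n$. Then, for $t_0\le t\le n$,
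\[
\cE_t\ge\lev/2,\qquad \cG_t\le Ce^{-c\beta\lev^2(t-t_0)}+\frac{CL^2d\bar\theta^2}{\beta\lev^2}.
\]
\end{lemma}

\begin{proof}
If $\cE\ge\lev/2$, then $a\ne0$, $\eta_t\ge c\beta$ and $|\mu|^2\ge\lev$. By~\eqref{eq:G}, $\lev\le|G|+C|u|$. Hence $\cD\ge2\rho\cG$ with $\rho=c\beta\lev^2$. The hypotheses imply $d\bar\theta\le1$, so~\eqref{eq:energy} and Lemma~\ref{lem:step} give
\[
\E_t\Delta\cG\le-2\rho\cG+Cd\bar\theta^2,\qquad \Delta\cG\preceq\bar\theta\sqrt\cG+d\bar\theta^2 .
\]
Assume $\cE_i\ge\lev/2$ for $t_0\le i<t$, and put $S=\sum_{t_0\le i<t}(1-\rho)^{t-1-i}\cG_i$. Unrolling the recursion and applying Lemma~\ref{lem:conc} with this $\rho$,
\[
\cG_t\le(1-\rho)^{t-t_0}\cG_{t_0}-\rho S+CL\bar\theta\sqrt S+\frac{CLd\bar\theta^2}\rho\le(1-\rho)^{t-t_0}\cG_{t_0}+\frac{CL^2d\bar\theta^2}\rho .
\]
The last term is $o(\lev)$, so $\cE_t\ge\lev/2$ and the induction continues.
\end{proof}

\section{Convergence Behavior of Joint SGD}\label{app:main}

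Throughout this section $s\ge2$.

\subsection{The gradient flow}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
By symmetry take $m_0>0$. The vector field is smooth on $\ell_2\times(-1,1)$ and preserves $m=0$, so $m$ stays positive. While $m<1$, put $v=m/\sqrt{1-m^2}$. Solving the equations for the $a_k$ gives $\frac{d}{dt}\log v_t=P_t+M_t$, where
\[
P_t=e^{-t}\sum_{k\ge s}ka_{k,0}a_k^\star m_t^{k-2}=O(e^{-t}),\qquad M_t=\int_0^te^{r-t}\sum_{k\ge s}k(a_k^\star)^2m_r^km_t^{k-2}\,dr\ge0 .
\]
Thus $v_r\le Cv_t$, and so $m_r\le Cm_t$, whenever $r\le t$.

Fix a small $\epsilon>0$ and let $r\le t\le\tau_\epsilon$. Then $M_t\le Cm_t^{2s-2}\le C\epsilon^2$, so
\[
|\log(m_r/m_t)|\le Ce^{-r}+C\epsilon^2(1+t-r).
\]
Since $m_r/m_t\le C$, the same bound holds for $|(m_r/m_t)^s-1|$. Inserting it into $M_t$ gives
\[
M_t=\kappa m_t^{2s-2}\big(1+O(\epsilon^2+(1+t)e^{-t})\big).
\]
Also $m_t\le Cm_0e^{t/2}$. Hence, as $m_0\to0$, we have $\tau_\epsilon\to\infty$ and $\int_0^{\tau_\epsilon}P\to2a_2^\star a_{2,0}$. The function $\tilde v_t=v_t\exp\int_t^{\tau_\epsilon}P$ equals $m_t(1+O(\epsilon^2+e^{-t}))$ and has logarithmic derivative $M_t$. Therefore
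\[
\frac d{dt}\tilde v_t^{\,2-2s}=-(2s-2)\kappa\big(1+O(\epsilon^2+(1+t)e^{-t})\big).
\]
Integrating gives $\tau_\epsilon=(1+O(\epsilon^2)+o(1))T_\star$.

For any $\epsilon\in(0,1)$ we have $m\ge c\epsilon$ after $\tau_\epsilon$, so $M_t\ge c_\epsilon>0$ for $t\ge\tau_\epsilon+1$. After decreasing $c_\epsilon$, we get $v_t\ge c_\epsilon e^{c_\epsilon(t-\tau_\epsilon)}$ for $t\ge\tau_\epsilon$. Thus $\tau_\delta-\tau_\epsilon$ is bounded uniformly in $m_0$, and letting $\epsilon\to0$ proves $\tau_\delta/T_\star\to1$. Taking $\epsilon=\delta$ gives the bound on $1-m\le1/(1+v^2)$. The bound on $a_k$ follows from its linear equation, using $|a_{k,\tau_\delta}|\le|a_{k,0}|+|a_k^\star|$ and $1-m^k\le k(1-m)$.
\end{proof}

\subsection{The corrected variable}

Let $n=\lfloor d^B\rfloor$ and $\beta_t=\eta_t=\eta\le L^{-3}$. The vector $\Pi(m)=(1-m^2)\mu'(m)/m$ is a polynomial in $m$. For $m>0$,
\[
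|\Pi|\le Cm^{s-2},\qquad |\Pi'|\le C\min(1,m^{(s-3)/2}),\qquad \ip\mu\Pi=\kappa m^{2s-2}(1+O(m^2)).
\]
Put $\Gamma=\ip a{\Pi(m)}$. It is bounded, and $(1-m^2)G=m\Gamma$. By Taylor's formula,
\[
\Delta\Gamma=\ip{\Delta a}\Pi+\ip{a+\Delta a}{\Pi'\Delta m+O((\Delta m)^2)}.
\]
Hence, whenever $m>0$ and $\Delta m\preceq\sigma$,
\begin{equation}\label{eq:corrector}
\begin{gathered}
\eta\Gamma+\E_t\Delta\Gamma=\eta\ip\mu\Pi+O\big(|a||\E_t\Delta m|+\eta m^{(s-3)/2}\sigma+\sigma^2\big),\\
\Delta\Gamma\preceq\eta m^{s-2}+\sigma .
\end{gathered}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

For large $q$ we have $\eta\le L^{-20s}d^{-s/2}$. By symmetry assume $m_0>0$. With probability tending to $1$, $L^{-1}\le\sqrt d\,m_0\le L$. Let $\tau$ be the first time at which
\[
m_t\ge L^{-3},\qquad\text{or}\qquad m_t<L^{-1}\max_{i\le t}m_i,\qquad\text{or}\qquad t=n .
\]
For $t<\tau$ we have $L^{-2}d^{-1/2}\le m\le L^{-3}$. Together with~\eqref{eq:duhamel}, this gives
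\begin{equation}\label{eq:small}
\eta\le L^{-18s}m^s,\qquad d\eta^2\le L^{-36s}m^{2s-2},\qquad |a|^2\le C(e^{-2\eta t}+L^{2s}m^{2s}+L^2\eta).
\end{equation}
Also $d\eta\le L^{-20s}$.

\paragraph{The drift of $y=\log m+\Gamma$.} For $t<\tau$, Lemma~\ref{lem:step} gives $\Delta m\preceq\theta_t$ and $\E_t\Delta m=\eta m\Gamma+O(d\theta_t^2m)$. In particular $|\Delta m|\le CL\theta_t=o(m)$, so $\Delta\log m=\Delta m/m+O(L^2\theta_t^2/m^2)$. By~\eqref{eq:corrector} with $\sigma=\theta_t$, the variable $\zeta=\Delta m/m+\Delta\Gamma$ satisfies
\[
\E_t\zeta=\eta\ip\mu\Pi+O\big(d\theta_t^2+\theta_t^2/m^2+\eta|a|^2m^{s-1}+\eta^2m^{s-1}\big),\qquad \zeta\preceq\theta_t/m+\eta m^{s-2}.
\]
Apply Lemma~\ref{lem:conc}, and use $L\sqrt z\le L^{-1}+L^3z$ and $m^{-2}\le L^4d$. For $t\le\tau$ we obtain
\[
y_t-y_0=\eta\sum_{i<t}\ip{\mu(m_i)}{\Pi(m_i)}+O\Big(L^{-1}+\sum_{i<t}r_i\Big),
\]
where $r=L^7d\eta^2|a|^2+\eta|a|^2m^{s-1}+L^3\eta^2m^{s-2}$. By~\eqref{eq:small}, $r_i\le CL^{-1}\eta(m_i^{2s-2}+e^{-2\eta i})$.

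Put $I_t=\kappa\eta\sum_{i<t}m_i^{2s-2}$. We have shown that $y_t-y_0=(1+O(1/L))I_t+O(1/L)$. Since $y_t-y_0\le C\log d=o(L)$, it follows that
\begin{equation}\label{eq:mI}
m_t=\exp\big(y_0+I_t-\Gamma_t+o(1)\big)\qquad\text{uniformly for }t\le\tau .
\end{equation}
As $I$ is nondecreasing and $\Gamma$ is bounded, $m_t\ge c\max_{i\le t}m_i$. The second alternative in the definition of $\tau$ does not occur.

\paragraph{The escape time.} We have $y_0=\log m_0+2a_2^\star a_{2,0}+o(1)$, and $\Gamma_t=O(e^{-\eta t})+o(1)$ by~\eqref{eq:small}. So~\eqref{eq:mI} gives, for $t<\tau$,
\[
e^{-(2s-2)I_t}-e^{-(2s-2)I_{t+1}}=\frac\eta{T_\star}\big(1+o(1)+O(e^{-\eta t})\big).
\]
Summing,
\[
1-e^{-(2s-2)I_\tau}=\frac{(1+o(1))\eta\tau+O(1)}{T_\star}.
\]
Now $L^{-2s}\le T_\star/d^{s-1}\le L^{2s}$ and $\eta n\ge d^s/2$, so $\tau<n$. Hence $m_\tau\ge L^{-3}$, and $I_\tau\to\infty$ by~\eqref{eq:mI}. We conclude that $\eta\tau=(1+o(1))T_\star$.

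\paragraph{Contraction.} During the last $\lceil L/\eta\rceil$ steps before $\tau$, equation~\eqref{eq:duhamel} started from $0$ gives $|a|\le CL^{-3s}$. So $m$ moves by at most $CL^{2-3s}\le CL^{-4}$ in total, and $m=L^{-3}(1+o(1))$ throughout these steps. Applying~\eqref{eq:duhamel} over them gives $|u_\tau|=o(L^{-3s})$. Therefore $\cE_\tau\ge cL^{-6s}$.

Apply Lemma~\ref{lem:contract} with $\lev=cL^{-6s}$ and $\bar\theta=A\eta$. This is allowed because $L^{2+18s}d\eta\to0$. It keeps $|m|\ge cL^{-3}$ after $\tau$, and since $|\Delta m|\le CL\eta$, the sign of $m$ does not change. It also gives $\cE\ge\cE^\star/2$ at time $\tau_c=\tau+\lceil L^{13s}/\eta\rceil$. A second application from $\tau_c$, with $\lev=\cE^\star/2$, and~\eqref{eq:err} yield
\[
\Err_t\le Ce^{-c\eta(t-\tau_c)}+CL^2d\eta\qquad(\tau_c\le t\le n).
\]
This proves (i).\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower} and of Theorem~\ref{thm:main}(ii)--(iii)}

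Keep $n=\lfloor d^B\rfloor$, with $B=2s$ for the proposition. Put $\ell=L^4/\sqrt d$ and $\bar\ell=L\ell$. With probability tending to $1$, $|m_0|\le\ell$. Suppose that $|m|$ first reaches $\bar\ell$ at a time $t_2\le n$. By symmetry assume $m_{t_2}>0$. Let $t_1$ be the last earlier time with $m_{t_1}\le2\ell$, and let $T=t_2-t_1$.

Since $m_{t+1}=(1-\Lambda)m_t+U$ and $|U|\le CL/\sqrt d\le\ell$, we have $\ell\le m_t\le\bar\ell$ on $[t_1,t_2)$. All sums below run over this interval. With $H=U/m-\Lambda/L^3$,
\begin{equation}\label{eq:excursion}
\log(L/2)\le\sum\Delta m/m\le\sum H,\qquad H\preceq L^{-3}\sqrt x .
\end{equation}

\paragraph{Arbitrary links and step sizes.} Lemma~\ref{lem:step}(b) gives $|\E_tU|\le C\sqrt{x/d}\,m^{s-1}+Cx/\sqrt d$. Indeed, use the formula for $\E_tU$ if $x<1$, and $U\preceq d^{-1/2}$ if $x=1$. By part (c) and Young's inequality,
\[
\E_tH\le C\sqrt{x/d}\,\bar\ell^{s-2}+CL^{-4}x-cL^{-3}x\le CL^3\bar\ell^{2s-4}/d-cL^{-3}x .
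\]
The martingale part of $\sum H$ is at most $CL^{-2}(\sum x)^{1/2}\le\epsilon L^{-3}\sum x+C_\epsilon/L$, for any fixed $\epsilon>0$. Hence
\begin{equation}\label{eq:crude}
1+cL^{-3}\sum x\le CL^3T\bar\ell^{2s-4}/d .
\end{equation}
In particular $t_2\ge T\ge d^{s-1}L^{-10s}$, which proves Proposition~\ref{prop:lower}.

\paragraph{A common step size $\eta\ge L^{-8}$.} By Lemma~\ref{lem:step}(c) and Lemma~\ref{lem:conc}, the event $|\Delta a_s|\ge c\eta$ occurs at least $cT-L\sqrt T$ times. Each time, $\max(|a_t|,|a_{t+1}|)\ge c\eta/2$, so $x_t=1$ or $x_{t+1}=1$. Since $T\ge dL^{-10s}$, we get $\sum x\ge cT$. This contradicts~\eqref{eq:crude}, so $t_2$ does not exist.

\paragraph{A common step size $\eta\le L^{-8}$.} Now $\E_tU=\eta m\Gamma+O(x/\sqrt d)$. For $x<1$ this is Lemma~\ref{lem:step}(b). For $x=1$, both $\E_tU$ and $\eta m\Gamma$ are $O(d^{-1/2})$. It follows that
\[
|a||\E_t\Delta m|\le C\eta|a|^2m^{s-1}+Cxm,\qquad \Delta m\preceq m\sqrt x .
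\]
Use~\eqref{eq:corrector} with $\sigma=m\sqrt x$, and the bound $\eta m^{(s-1)/2}\sqrt x\le L^{-4}x+L^4\eta^2m^{s-1}$. This gives
\begin{gather*}
\E_t[H+\Delta\Gamma]\le C\eta\bar\ell^{2s-2}+C(\eta|a|^2+L^4\eta^2)\bar\ell^{s-1}-cL^{-3}x,\\
H+\Delta\Gamma\preceq L^{-3}\sqrt x+\eta\bar\ell^{s-2}.
\end{gather*}
By~\eqref{eq:duhamel}, $|a_t|^2\le C(e^{-2\eta t}+\bar\ell^{2s}+L^2\eta)$ for $t\le t_2$. The new martingale term is at most $CL\eta\bar\ell^{s-2}\sqrt T\le1+CL^2\eta^2\bar\ell^{s-2}T$. Since $\sum\Delta\Gamma$ is bounded and $\log L\to\infty$, \eqref{eq:excursion} yields
\begin{equation}\label{eq:fine}
1+cL^{-3}\sum x\le CT\psi,\qquad \psi=\eta\bar\ell^{2s-2}+L^4\eta^2\bar\ell^{s-2}.
\end{equation}
If $\eta\le L^{5s}d^{-s/2}$, then $\psi\le2L^{15s-6}d^{1-3s/2}$, so $t_2\ge d^{3s/2-1}L^{-15s}$.

It remains to show that $t_2$ does not exist when $L^{5s}d^{-s/2}\le\eta\le L^{-8}$. In this range $\psi\le2L^{-4}\eta\min(1,d\eta^2)$ and $\bar\ell^{2s}\le\eta^2$. Also $x\ge c\min(1,d\eta^2)a_s^2$. With $\Sigma=\sum a_{s,t}^2$, inequality~\eqref{eq:fine} gives
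\begin{equation}\label{eq:two}
\eta T\ge cL^4,\qquad \Sigma\le C\eta T/L .
\end{equation}
We show that the noise prevents $\Sigma$ from being this small. By Lemma~\ref{lem:step}, and since $\mu_s^2\le C\eta^2$,
\[
\E_t\Delta(a_s^2)\ge2\eta a_s(\mu_s-a_s)+c\eta^2\ge\tfrac c2\eta^2-3\eta a_s^2,\qquad \Delta(a_s^2)\preceq\eta|a_s|+\eta^2 .
\]
Summing gives $a_{s,t_2}^2\ge c\eta^2T-4\eta\Sigma-CL^2\eta$. On the other hand, \eqref{eq:duhamel} gives $a_{s,t_2}^2\le2a_{s,t}^2+CL^2\eta$ for every $t<t_2$. Averaging over the last $\lceil1/\eta\rceil\le T$ times gives $a_{s,t_2}^2\le2\eta\Sigma+CL^2\eta$. Thus $\eta T\le C\Sigma+CL^2$, which contradicts~\eqref{eq:two}. This proves (ii) and (iii).\hfill$\square$

\section{Faster Implementation via Normalized Steps}\label{app:norm}

We prove Theorem~\ref{thm:norm}. Take $q$ so large that $(\log n)^q\ge L^{50K}$. Then $\beta n\ge L^{50s}$ and $\beta d^{\max(1,s-1)}\le L^{-50s}$. We write $\epsilon_n$ for any quantity that is $O(n^{-c})$; it absorbs powers of $L$. If $s=1$, put $\theta=3\beta$. If $s\ge2$, put
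\[
\ell=(L^{22}\sqrt\beta)^{1/(s-1)},\qquad \theta=L^{12}\sqrt\beta\,\ell,
\]
so that $d\ell^2\le L^{-50}$, $\theta^2/\ell^2=L^{24}\beta$ and $\theta\ell^{s-2}=L^{34}\beta$. In both cases
\begin{equation}\label{eq:theta}
3\beta\le\theta\le\sqrt\beta,\qquad d\theta^2\le L^{-26}\beta,\qquad d\theta\le L^{-26}.
\end{equation}
Let $J$ be the interval of times with $\beta^{t/n}\in[\theta,3\theta]$. It contains at least $n/\log n\ge L^{49}/\beta$ times. On $J$ we have $\Delta m\preceq\theta$, and $\theta_t\in[\theta,3\theta]$ unless $a_t=0$.

\begin{lemma}\label{lem:escape}
There is $t\in J$ with $\cE_t\ge\cE^\star/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
We have $\theta_t\ge\beta|a_t|/A$ at all times. Apply Lemma~\ref{lem:contract} with $\bar\theta=3\theta$ from the time given by Lemma~\ref{lem:escape}. It shows that $\cE\ge\cE^\star/4$ up to time $n$. Apply it again with $\bar\theta=3\beta$ from the first time at which $\beta^{t/n}\le3\beta$. At least $L^{49}/\beta$ steps then remain, so $\cG_n\le CL^2d\beta$. Now use~\eqref{eq:err}.
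\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Suppose that $\cE<\cE^\star/2$ throughout $J$. We show that this confines $(a,m)$ near the origin, and then that the noise pushes it out. Put $W=|a|^2+|\mu|^2+\beta$, so that $|\cE|\le W\le C$.

\medskip\noindent\emph{Step 1: an energy inequality.} We claim that $\cD\ge c\beta W-C\beta^2$ on $J$. This is clear if $|u|\ge|\mu|/(2K)$. Otherwise $|a|\asymp|\mu|\asymp|m|^s$ and $\cE\ge\frac38|\mu|^2$. Hence $|\mu|^2\le\frac23|\mu(1)|^2$ and $1-m^2\ge c$. By~\eqref{eq:G}, $mG\ge|\mu|^2/2$, so $\cD\ge c\theta|m|^{s-2}|\mu|^2$. Let $b=\beta^{1/(2s)}$. If $|m|\le b$, then $W\le C\beta$ and there is nothing to prove. If $|m|>b$, then $\theta|m|^{s-2}\ge\beta$. This is immediate for $s=1$, and follows from $\ell\le\epsilon_nb$ for $s\ge2$. The claim follows.

For $s\ge2$ we have $\theta\le\epsilon_n\sqrt\beta\,b$ and $(|m|+b)^s\le C\sqrt W$. Taylor's formula gives $\Delta\mu\preceq\theta(|m|+b)^{s-1}$ and $\Delta\mu-\mu'\Delta m\preceq\theta^2(|m|+b)^{s-2}$. For $s=1$ these two quantities are $\preceq\beta$ and $\preceq\beta^2$. In all cases
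\[
\Delta\mu\preceq\beta+\epsilon_n\sqrt{\beta W},\qquad \Delta\mu-\mu'\Delta m\preceq\epsilon_n\beta\sqrt W .
\]
By Lemma~\ref{lem:step}(b),
\begin{equation}\label{eq:mdrift}
\E_t\Delta m=\eta_t(1-m^2)G+O\big(d\theta^2(|m|+\theta)\big),
\end{equation}
and $(|m|+\theta)|G|\le CW$. Inserting these bounds and~\eqref{eq:theta} into~\eqref{eq:energy} gives
\[
\E_t\Delta\cE\ge c\beta W-C\beta^2,\qquad \Delta\cE\preceq(\sqrt\beta+\epsilon_n|a|)\sqrt{\beta W}.
\]

Let $M=\lceil1/\beta\rceil$, and put $S(I)=\beta\sum_{t\in I}W_t$ for an interval $I$. If $t,t'$ lie in an interval $I'$ of length $M$, in either order, then~\eqref{eq:duhamel} gives $|a_t|\le C(|a_{t'}|+\beta\sum_{I'}|\mu|+L\sqrt\beta)$. Squaring and averaging over $t'$,
\begin{equation}\label{eq:max}
\max_I|a|^2\le CS(I)+CL^2\beta\qquad\text{whenever }|I|\ge M .
\end{equation}
Let $I=[t_1,t_2)$ with $t_1,t_2\in J$ and $|I|\ge M$. By Lemma~\ref{lem:conc} and~\eqref{eq:max}, the martingale part of $\cE_{t_2}-\cE_{t_1}$ is at most $CL\sqrt{\beta S(I)}+\epsilon_nS(I)$. Young's inequality and $|\cE|\le W$ now give
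\begin{equation}\label{eq:boundary}
cS(I)\le W_{t_1}+W_{t_2}+CL^2\beta^2|I| .
\end{equation}

\medskip\noindent\emph{Step 2: confinement.} We iterate~\eqref{eq:boundary}, as in the hole-filling argument for elliptic equations. Let $I_0$ be an interval of length $M$ that meets the middle third $J'$ of $J$. For $j\le L$, let $I_j\subset J$ be $I_0$ extended by $jM$ on each side. Choose $t_1$ and $t_2$ to minimize $W$ on the two pieces of $I_{j+1}\setminus I_j$. Then $W_{t_1}+W_{t_2}\le S(I_{j+1})-S(I_j)$, so
\[
S(I_{j+1})\ge(1+c)S(I_j)-CL^3\beta\qquad(0\le j<L).
\]
Since $S(I_L)\le CL$ and $(1+c)^L\ge n^2$, we conclude that
\begin{equation}\label{eq:confine}
S(I_0)\le CL^3\beta .
\end{equation}
It follows that
\begin{equation}\label{eq:point}
|a_t|\le L^2\sqrt\beta\quad\text{and}\quad|m_t|\le L^{-30}\qquad\text{for }t\in J'.
\end{equation}
The first bound comes from~\eqref{eq:max}. If the second failed, then $|\Delta m|\le CL\sqrt\beta$ would keep $W\ge cL^{-60s}$ for $cL^{-31}\beta^{-1/2}$ steps, contradicting~\eqref{eq:confine}.

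\medskip\noindent\emph{Step 3: the noise produces a favorable link.} Put $z=\sgn(a_s^\star)a_s/\sqrt\beta$ and $v=|a_s^\star|m^s/\sqrt\beta$. On $J'$, Lemma~\ref{lem:step} and~\eqref{eq:point} give
\[
\E_t\Delta z=\beta(v-z),\qquad \Delta z\preceq\sqrt\beta,\qquad \E_t(\Delta z)^2\ge c\beta,\qquad |z|\le L^2 .
\]
Let a bar denote the average over the first $L^{16}M$ times of $J'$. By~\eqref{eq:confine}, $\overline{(v-z)^2}\le L^4$. Summing $\Delta(z^2)$ over these times and dividing by $L^{16}M\beta$,
\[
c\le2\,\overline{|z||v-z|}+L^{-12}+CL^{-5}.
\]
By Cauchy--Schwarz, $\overline{z^2}\ge cL^{-4}$, and therefore $\overline{|z|}\ge cL^{-6}$.

If $s$ is even, then $v\ge0$, and summing $\Delta z$ gives $\overline z\ge-CL^{-7}$. The positive part of $z$ thus has average at least $cL^{-6}$, so $z_{t_0}\ge cL^{-6}$ at one of these times. If $s$ is odd, the same holds after passing, if necessary, to the mirror trajectory, which changes $z$ to $-z$.

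Let $T=\lfloor L^{-20}/\beta\rfloor$. For $t_0\le t\le t_0+T$, Cauchy--Schwarz, \eqref{eq:confine} and Lemma~\ref{lem:conc} give $|z_t-z_{t_0}|\le CL^2\sqrt{\beta T}\le CL^{-8}$. So $\sgn(a_s^\star)a_s/|a|\ge L^{-9}$ throughout this window. Since $|m|\le L^{-30}$, the terms of degree above $s$ in $G$ are negligible, and
\begin{equation}\label{eq:favorable}
\eta_t(1-m^2)G=\alpha_tm^{s-1}\qquad\text{with }\alpha_t\ge cL^{-9}\theta .
\end{equation}

\medskip\noindent\emph{Step 4: escape within the window.} If $s=1$, then by~\eqref{eq:mdrift} and~\eqref{eq:favorable}, $m$ increases over the window by at least $cL^{-9}\beta T-CL\beta\sqrt T\ge cL^{-29}$. This contradicts~\eqref{eq:point}.

If $s\ge2$, diffusion carries $m$ to the scale $\ell$, where the drift takes over. Tan and Vershynin~\cite{TV} use this mechanism for phase retrieval. We capture both effects with the test function
\[
F(m)=\log(4+m^2/\ell^2)\quad(s\text{ even}),\qquad F(m)=\operatorname{arsinh}(m/\ell-2)\quad(s\text{ odd}).
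\]
On $[-1,1]$ it satisfies $|F|\le C\log n$, $|F^{(j)}|\le C\ell^{-j}$ for $j=1,2,3$, $|mF'|\le C$ and $m^{s-1}F'\ge0$. Moreover $F''\ge c\ell^{-2}$ for $|m|\le\ell$, and $m^{s-1}F'\ge c\ell^{s-2}$ for $|m|\ge\ell$. Taylor's formula, \eqref{eq:mdrift} and $\theta\le\ell$ give
\[
\E_t\Delta F\ge\alpha_tm^{s-1}F'+\tfrac12F''\,\E_t(\Delta m)^2-Cd\theta^2-C(\theta/\ell)^3 .
\]
The last two terms are $o(\beta)$. By Lemma~\ref{lem:step}(b)--(c) and $d\theta=o(1)$, we have $\E_t(\Delta m)^2\asymp\theta^2$. For $|m|\le\ell$, the first term is nonnegative and the second is at least $cL^{24}\beta$. For $|m|\ge\ell$, the first is at least $cL^{25}\beta$ and the second is at least $-CL^{24}\beta$. Hence $\E_t\Delta F\ge cL^{24}\beta$ throughout the window.

Finally $\Delta F\preceq\theta/\ell=L^{12}\sqrt\beta$. By Lemma~\ref{lem:conc}, $F$ increases over the window by at least
\[
cL^{24}\beta T-CL^{13}\sqrt{\beta T}\ge cL^4-CL^3 .
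\]
This contradicts $|F|\le C\log n$ and proves the lemma.
\end{proof}

\end{document}
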